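# Age of Information in Ultra-Dense IoT Systems with Any Number of Channels: Sharp Worst-Case Mean-Field Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the Markov model of Zhou and Saad, in which $N$ identical Internet of Things (IoT) devices share $M$ channels under idealized carrier sense multiple access (CSMA), with Poisson arrivals, exponential transmissions, and a common waiting rate. The question is how wrong the mean-field formulas for the age of information (AoI) can be, over all channel counts and all rates. First, it is shown that the mean of the waiting time determines the true average AoI and average peak AoI up to a relative error $C/N$, where $C$ is an absolute constant. Then, the mean-field formulas are proved to be uniformly accurate, even with a single channel, where the fraction of busy channels need not concentrate. Finally, the worst-case relative error is shown to be asymptotic to $\sqrt{2/(\pi N)}$ for the average AoI and to twice this value for the average peak AoI, with or without preemption. The sharp constant is also obtained for every limiting ratio $M/N$. It is positive exactly when this ratio is below one.

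**Index Terms:** Internet of things, age of information, CSMA, mean field, universal approximation.

## 1 Introduction

The age of information (AoI) [1] measures how stale a receiver's knowledge of a monitored process is. In a dense IoT network it is hard to compute, because the time that a device waits for a channel depends on all other devices. Zhou and Saad [2] obtained closed-form approximations by letting the numbers of devices and channels grow in proportion, with all rates fixed. In that limit the fraction of busy channels is constant, and successive waiting times are independent and exponential.

A network may, however, have thousands of devices and only a few channels. With one channel, the busy fraction is always 0 or 1. Moreover, the waiting rate is a decision variable, and the game in [2] can drive it to infinity. It is therefore natural to ask: *does a large number of devices, by itself, make the mean-field AoI formulas accurate, and what is the worst case?*

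### 1.1 Existing Works

The related works fall into three groups. The first concerns the AoI under CSMA [2]–[6]. The closest result is [2, Theorem 2]. For fixed rates and fixed $N/M$, it gives an $O(1/N)$ difference between the AoI formula evaluated at the random channel occupancy and at its mean-field limit. It does not compare the formula with the AoI of the finite system. The works in [5] and [6] develop mean-field AoI approximations for slotted CSMA and assess them by simulation.

The second group concerns the accuracy of mean-field models. Steady-state error bounds are given in [7] and [8], and a rapidly varying channel is treated by averaging in [9]. Allmeier and Gast [10] prove an $O(1/N)$ bias for two-timescale models, including a CSMA model. These results concern functions of the population state, and their constants depend on a fixed limiting model.

The third group concerns queues. The works in [11] and [12] give diffusion approximations for Erlang models that hold uniformly in the load and the number of servers, and we borrow their goal of universality. Our model resembles a finite-source retrial queue [13], whose waiting time is studied asymptotically for one server in [14]. For an infinite waiting rate it becomes the machine repair model, whose square-root behavior at critical load is known [15].

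To our knowledge, none of these works bounds the error in the true AoI uniformly over the parameters or identifies the worst case.

### 1.2 Contributions

For the model of [2] with a common waiting rate, and for both packet management schemes, we prove the following results.

- The formulas of [2], evaluated at the *true mean waiting time*, have relative error at most $C/N$ for all parameters (Theorem 1). Thus, the shape and the correlations of the waiting times have little effect.
- The true throughput $R$ and the mean-field throughput $R^*$ always satisfy $R\ge(1-N^{-1/2})R^*$ and $R^*\ge(1-N^{-1})R$. Hence, the mean-field AoI formulas are uniformly accurate (Theorem 2).
- The worst-case relative error is asymptotic to $\sqrt{2/(\pi N)}$ for the average AoI and to $2\sqrt{2/(\pi N)}$ for the average peak AoI. We also find the constant for each limit of $M/N$ (Theorem 3). In particular, for fixed $N/M>1$, no $O(1/N)$ bound holds uniformly in the rates.

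Section 2 describes the model. Section 3 analyzes the AoI of the finite system, and Section 4 treats the mean-field error. Section 5 gives examples, and Section 6 concludes.

## 2 System Model

There are $N\ge1$ devices and $M\ge1$ channels. Each device is idle, waiting, or in service. Let $X=(I,W,S)$ count the devices in these three classes, and let $F=M-S$ be the number of free channels. Given $\lambda,\mu,w\in(0,\infty)$ and $\kappa=w/M$, there are three types of transitions [2]:

1. *Activation:* each idle device receives an update and starts waiting at rate $\lambda$.
2. *Access:* each waiting device starts service at rate $w(1-S/M)=\kappa F$.
3. *Delivery:* each device in service delivers its update and becomes idle at rate $\mu$.

The total rates are $r_1=\lambda I$, $r_2=J\triangleq\kappa WF$, and $r_3=\mu S$.

Fresh updates continue to arrive at a non-idle device as a Poisson process of rate $\lambda$. They replace the stored update during waiting. During service, they replace it in the scheme with preemption (WP) and are dropped in the scheme without preemption (WOP). The AoI of a device is the time since its last delivered update was generated. The average AoI is its time average, and the average peak AoI is its mean just before a delivery.

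The chain $X$ is finite and irreducible, and we take the system to be stationary. Write $n_Y=\mathbb E[Y]$ for $Y\in\{I,W,S,F\}$. All three transitions occur at the same mean rate, the throughput
$$R=\lambda n_I=\mathbb E[J]=\mu n_S .$$
By Little's law, the mean idle, waiting, service, and cycle durations are
$$a=1/\lambda,\qquad b=n_W/R,\qquad s=1/\mu,\qquad D=a+b+s=N/R. \tag{1}$$

The formulas of [2, Theorem 1], with effective access rate $1/b$, can be written as
$$g_{\rm peak}(b)=a+b+s+\eta\Big(s+\frac{ab}{a+b}\Big),\qquad g_{\rm avg}(b)=g_{\rm peak}(b)-\frac{ab+as+bs}{a+b+s}, \tag{2}$$
where $\eta=1$ for WOP and $\eta=a/(a+s)$ for WP. We let $\bar\Delta$ denote any of the four true AoI metrics, and $g$ the corresponding formula. Direct calculation gives
$$g(b)\ge\tfrac23(a+b+s),\qquad 0\le g'(b)\le2\qquad (b\ge0). \tag{3}$$

The mean-field throughput $R^*$ is the unique solution with $W^*,F^*>0$ of
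$$R^*=\kappa W^*F^*,\qquad W^*=N-(a+s)R^*,\qquad F^*=M-sR^*. \tag{4}$$
Set $I^*=aR^*$, $S^*=sR^*$, and $b^*=W^*/R^*$. Then $(I^*,W^*,S^*)/N$ is the equilibrium point in [2, Theorem 2], and the mean-field prediction of $\bar\Delta$ is $g(b^*)$.

Throughout, $C$ denotes an absolute constant, independent of $N,M,\lambda,\mu,w$, which may change from line to line.

## 3 Analysis of the AoI in the Finite System

In this section, we compare $\bar\Delta$ with $g(b)$. The difficulty is that the access rate $\kappa F$ can fluctuate by far more than its mean. We therefore work with cumulative transition counts, which are regular for all parameters.

Let $\mathbb E_j$ be the Palm expectation at a transition of type $j$. Variables are evaluated just before the transition, and a superscript $+$ means just after it. For a function $f$ of the past, $\mathbb E_j[f]=\mathbb E[r_jf]/R$. Let $\|\cdot\|_j$ be the corresponding $L^2$ norm, and $\|\cdot\|_0$ the stationary one.

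We repeatedly use the rate conservation law [16]. For a stationary process $V$ that is smooth between transitions, with integrable derivative and jumps,
$$\mathbb E[\dot V]+R\sum_{j=1}^3\mathbb E_j[V^+-V]=0. \tag{5}$$
Integrability holds in all uses below, since sojourn times in a finite irreducible chain have exponential tails.

### 3.1 Fluctuations of the Population

Each count crosses each level equally often in both directions. Hence, the following pairs have the same law:
$$\begin{aligned}&I-1\text{ under }\mathbb E_1\ \text{ and }\ I\text{ under }\mathbb E_3,\\ &W-1\text{ under }\mathbb E_2\ \text{ and }\ W\text{ under }\mathbb E_1,\\ &S-1\text{ under }\mathbb E_3\ \text{ and }\ S\text{ under }\mathbb E_2.\end{aligned} \tag{6}$$
Define $p=-\mathrm{Cov}(W,S)$ and $q=-\mathrm{Cov}(I,S)$. Then $\mathrm{Var}\,S=p+q$ and $R/\kappa=\mathbb E[WF]=n_Wn_F+p$.

**Lemma 1.** *For all parameters,*
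$$\mathbb E_2[W]=n_W+\frac q{n_I}+\frac q{n_S},\qquad \mathbb E_2[S]=n_S-1+\frac{p+q}{n_S}, \tag{7}$$
$$p\le n_F\Big(\frac q{n_I}+\frac q{n_S}\Big),\qquad p\le n_W\Big(1-\frac{p+q}{n_S}\Big), \tag{8}$$
$$0\le q\le n_S,\qquad \mathrm{Var}\,I\le n_I,\qquad \mathrm{Var}\,S\le\min\{n_S,\ n_I+2n_W\}. \tag{9}$$

*Proof.* Taking means in the first line of (6) gives $\mathrm{Var}\,I=n_I(1-q/n_S)$, so $q\le n_S$. The other two lines then give (7), since $\mathrm{Cov}(I,W)=q-\mathrm{Var}\,I$.

By the Cauchy–Schwarz inequality, $\mathbb E[WF]^2$ is at most both $n_F\mathbb E[W^2F]$ and $n_W\mathbb E[WF^2]$. Equivalently, $\mathbb E[WF]$ is at most both $n_F\mathbb E_2[W]$ and $n_W\mathbb E_2[F]$. With (7), this is (8).

If $q<0$, the first inequality in (8) forces $p<0$, contradicting $p+q\ge0$. So $q\ge0$ and $\mathrm{Var}\,I\le n_I$. The bound $p+q\le n_S$ follows from (8) if $p\ge0$, and from $q\le n_S$ otherwise. Finally, $\mathrm{Var}\,S=p+q\le n_W+(n_I+\mathrm{Var}\,S)/2$. ∎

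Let $\sigma^2=1+n_I+n_W$, so that $\sigma^2\le2N$. The next lemma extends these estimates to transition epochs.

**Lemma 2.** *For $Y\in\{I,W,S\}$ and $j\in\{0,1,2,3\}$, we have $\|Y-n_Y\|_j\le C\sigma$. Moreover, $0\le n_W(\mathbb E_2[W]-n_W)\le C\sigma^2$.*

*Proof.* See Appendix A. ∎

Let $A_j(t)$ count the transitions of type $j$, and let $L$ be the generator of $X$. We now correct $A_2$ into a counter with constant mean speed. Poisson-equation corrections are standard (e.g., [10]). Here, the usual monotone coupling for cyclic queues gives bounds free of the parameters.

**Lemma 3.** *There is a function $G$ of the counts with $\mathbb E[G]=0$, $LG=R-J$, and $\|G\|_j\le C\sigma$ for $j=0,\dots,3$, such that all jumps of $\Theta(t)=A_2(t)+G(X(t))$ lie in $[0,1]$. In particular, $|G^+-G|\le1$, and $\Theta(t)-Rt$ is a martingale.*

*Proof.* Set $G(x)=\int_0^\infty(\mathbb E[J(t)\mid X(0)=x]-R)\,dt$. This function has mean zero and solves $LG=R-J$.

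Represent a trajectory by $A\in\mathbb Z^3$ through $X=x+(A_3-A_1,A_1-A_2,A_2-A_3)$. If $A\le A'$ and $A_j=A'_j$, then $r_j$ is at least as large at $A'$ as at $A$. Hence, trajectories obtained by thinning the same three Poisson processes remain ordered.

Suppose that a transition of type $j$ takes $x$ to $x'$. Start three trajectories from $0$, from the $j$-th unit vector, and from $(1,1,1)$. The first and third always differ by $(1,1,1)$, and the second stays between them. Comparing expected second coordinates as $t\to\infty$ gives
$$0\le G(x')-G(x)+\mathbf 1\{j=2\}\le1.$$

In the coordinates $(I,S)$, the state space is a down-closed subset of $\mathbb Z_+^2$, and each unit edge is a transition in one direction. So $G$ is 1-Lipschitz for the $\ell^1$ distance. Since $\mathbb E[G]=0$, we get $|G|\le|I-n_I|+|S-n_S|+C\sigma$, and Lemma 2 applies. ∎

### 3.2 Evolution of the Ages

We replace each age by its conditional mean given the state histories of all devices, and call the result a *mark*. This averages out the replacement arrivals and does not change $\bar\Delta$. During a sojourn in one class, a mark $\xi$ satisfies
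$$\dot\xi=1-\nu\xi,\qquad 0\le\nu\xi\le1. \tag{10}$$
Here $\nu=\lambda$ for the age of a packet that can be replaced, and $\nu=0$ for every other age.

Let $\mathcal G$ be generated by the entire path of $X$. Given $\mathcal G$, the device making a transition is uniform in its class, independently of earlier choices. For the mark $\xi$ of that device, define
$$\rho_j(\xi)=\big\|\mathbb E_j[\xi\mid\mathcal G]-\mathbb E_j[\xi]\big\|_j .$$
This measures the part of the mark's fluctuation that can be correlated with the counts. The next lemma shows that it is small.

**Lemma 4.** *Consider a class of mean size $n$, entered by transitions of type $j$ and left by transitions of type $j'$. If a mark evolves by (10) from $\xi_{\rm in}$ to $\xi_{\rm out}$ during a sojourn, then*
$$\rho_{j'}(\xi_{\rm out})\le\rho_j(\xi_{\rm in})+C(\sigma+\sqrt n)/R.$$

*Proof.* See Appendix B. ∎

If the access rate were constant, waiting devices and accessing devices would have the same mean mark. The following lemma bounds the discrepancy.

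**Lemma 5.** *Let the waiting devices carry marks obeying (10), either with $\nu=0$, or with $\nu=\lambda$ and entry value zero. Let $m=\mathbb E_2[\xi]$ and $\Xi=\sum_{k\ \mathrm{waiting}}(\xi_k-m)$. Then*
$$R\,|\mathbb E[\Xi]|\le C\sigma^2+C\sigma R\,\big(\rho_1(\xi)+\rho_2(\xi)\big).$$

*Proof.* See Appendix C. ∎

We can now characterize the true AoI.

**Theorem 1.** *For all $N,M,\lambda,\mu,w$ and each of the four AoI metrics,*
$$|\bar\Delta-g(b)|\le\frac CR,\qquad\text{and hence}\qquad\Big|\frac{\bar\Delta}{g(b)}-1\Big|\le\frac CN,$$
*where $b=N/R-a-s$ is the true mean waiting time.*

*Proof.* First take the packet age as the mark of a waiting device, and let $z$ be its mean at access. Its entry value is zero, so $\rho_1=0$, and Lemma 4 gives $\rho_2\le C\sigma/R$. By Lemma 5, $R|\mathbb E[\Xi]|\le C\sigma^2$.

Applying (5) to the sum of these marks yields $n_W-\lambda(\mathbb E[\Xi]+zn_W)=Rz$, that is,
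$$z=\frac{ab}{a+b}-\frac{\mathbb E[\Xi]}{n_I+n_W}.$$
If $n_I+n_W\ge1$, the last term is at most $C/R$ in absolute value. Otherwise, $z$ and $ab/(a+b)$ both lie in $[0,b]$, and $b<1/R$. In both cases,
$$\Big|z-\frac{ab}{a+b}\Big|\le\frac CR. \tag{11}$$

The service duration is exponential and independent of the past. By (10), the mean packet age at delivery is therefore $T=\eta(s+z)$. The average peak AoI equals $T+D$, so (11) proves the claim for it.

Next take the AoI at the receiver as the mark of a waiting device. Its mean at access is $m=T+a+b$. This mark started at zero at the previous activation and has passed through waiting, service, idleness, and waiting again. Successive applications of Lemma 4 give $\rho_1,\rho_2\le C\sqrt N/R$. By Lemma 5, $|\mathbb E[\Xi]|\le CN/R$.

Idle and service durations are independent of the marks at their starts. Summing the AoI over the three classes thus gives
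$$N\bar\Delta=R(aT+a^2)+\big(n_Wm+\mathbb E[\Xi]\big)+R(sm+s^2).$$
Dividing by $N=RD$, we obtain
$$\bar\Delta=T+D-\frac{ab+as+bs}{D}+\frac{\mathbb E[\Xi]}N.$$
Together with (11), this proves the claim for the average AoI. The relative bound follows from (1) and (3). ∎

By Theorem 1, a device that knows $\lambda$, $\mu$, and its own delivery rate $1/D$ can compute its AoI to relative accuracy $C/N$. It needs no knowledge of $M$ or $w$.

## 4 Worst-Case Accuracy of the Mean-Field Approximation

It remains to compare $b$ with $b^*$. Define
$$\delta=\frac{R^*}{R}-1=\frac{b-b^*}{a+b^*+s}. \tag{12}$$

### 4.1 Bounds for All Parameters

**Theorem 2.** *For all $N,M,\lambda,\mu,w$,*
$$R\ge(1-N^{-1/2})R^*,\qquad R^*\ge(1-N^{-1})R, \tag{13}$$
*and each of the four AoI metrics satisfies*
$$-\frac CN\le\frac{\bar\Delta}{g(b^*)}-1\le\frac3{\sqrt N}+\frac CN. \tag{14}$$

*Proof.* We have $W^*=n_W-\delta(n_I+n_S)$ and $F^*=n_F-\delta n_S$. Subtracting $W^*F^*=(1+\delta)R/\kappa$ from $n_Wn_F+p=R/\kappa$ gives
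$$\delta\,\big[n_Wn_S+F^*(n_I+n_S)+R/\kappa\big]=-p. \tag{15}$$

Suppose that $\delta>0$. Since $-p\le q\le n_S$, (15) gives $\delta\le1/n_W$. Since $W^*>0$, we also have $\delta/(1+\delta)\le n_W/N$. Multiplying these inequalities gives $\delta^2/(1+\delta)\le1/N$. Hence $\delta/(1+\delta)\le N^{-1/2}$ and $\delta\le N^{-1/2}+N^{-1}$.

Suppose that $\delta<0$. Then $p>0$ and $F^*>n_F$. From (8) and (9),
$$p(n_S+n_W)\le n_Wn_S,\qquad p\,n_I\le n_F(n_I+n_S).$$
Adding these shows that $pN$ is at most the bracket in (15), so $\delta\ge-1/N$. This proves (13).

By (3) and (12), $g(b)/g(b^*)-1$ lies between $0$ and $3\delta$. Theorem 1 now gives (14). ∎

Because Theorem 2 is uniform in $w$, it applies to any common rate selected by the mean-field game in [2], whatever the energy budget. It also applies to every limit as $w\to\infty$.

The energy prediction is uniformly accurate as well. If waiting and transmitting cost $C_s$ and $C_t$ per unit time, the true cost of a device is $C_s+(C_ts-C_s(a+s))R/N$. By (13), replacing $R$ with $R^*$ changes it by at most $\max\{C_s,C_t\}/\sqrt N$.

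### 4.2 The Sharp Worst Case

Define the worst-case relative error
$$\mathcal E(N,M)=\sup_{\lambda,\mu,w>0}\Big|\frac{\bar\Delta}{g(b^*)}-1\Big|.$$
For $0\le\beta<1$, let
$$K(\beta)=\sqrt{\frac2\pi\cdot\frac{1-\sqrt\beta}{1+\sqrt\beta}},$$
and let $c_g(\beta)$ be the value of $g'(0)/g(0)$ at $a=1-\beta$ and $s=\beta$. From (2), these values are:

| | Average, WOP | Average, WP | Peak, WOP | Peak, WP |
|---|---|---|---|---|
| $c_g(\beta)$ | $\dfrac{1+\beta-\beta^2}{1+\beta^2}$ | $1-\beta^2$ | $\dfrac2{1+\beta}$ | $\dfrac{2-\beta}{1+\beta-\beta^2}$ |

**Theorem 3.** *Let $N\to\infty$ and $M/N\to\beta\in[0,\infty]$. Then*
$$\sqrt N\,\mathcal E(N,M)\to\begin{cases}c_g(\beta)K(\beta),&\beta<1,\\0,&\beta\ge1.\end{cases} \tag{16}$$
*For $\beta<1$, the limit is attained with $\lambda/(\lambda+\mu)=M/N$ and $w/\mu$ growing sufficiently fast. Moreover, under either packet management scheme,*
$$\lim_{N\to\infty}\sqrt N\,\sup_{M\ge1}\mathcal E(N,M)=\begin{cases}\sqrt{2/\pi}&\text{for the average AoI,}\\2\sqrt{2/\pi}&\text{for the average peak AoI.}\end{cases} \tag{17}$$

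*Proof.* See Appendix D. ∎

The extremal system is the critically loaded machine repair model. The main content of the theorem is that no other choice of rates is asymptotically worse. The critical load is also the threshold in [2, Theorem 3] beyond which a zero-wait equilibrium is impossible.

## 5 Examples and Analysis

### 5.1 Values of the Worst-Case Error

The following table evaluates the limit in (16). The first row covers every fixed number of channels, and the other two use densities simulated in [2].

| $N/M$ | Average, WOP | Average, WP | Peak, WOP | Peak, WP |
|---|---|---|---|---|
| $\infty$ | 0.798 | 0.798 | 1.596 | 1.596 |
| 5 | 0.550 | 0.473 | 0.822 | 0.765 |
| 2 | 0.330 | 0.248 | 0.441 | 0.397 |

Thus, reducing the number of channels from $N/2$ to one changes the worst-case error only by a constant factor. By (14), errors of this order are always underestimates of the AoI.

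### 5.2 Using the Exact Busy Probability

One might try to improve the prediction by using the true occupancy, that is, by evaluating (2) at $\tilde b=1/(w(1-n_S/M))$. This can fail by a factor of order $N$.

Take $M=1$ and $\lambda=\mu=1$. Level crossing gives $(i+1)\Pr[I=i+1]\le\Pr[I=i]$. Hence $n_S=R=n_I$ is at most the mean of a Poisson(1) variable conditioned to be at most $N$. This bound is less than one and does not depend on $w$.

As $w\to\infty$, we therefore have $\tilde b\to0$ and $g(\tilde b)\to g(0)\le3$. However, the true AoI metrics are all at least $D/2\ge N/2$. So the formulas are uniformly accurate with the mean-field occupancy, but not with the exact occupancy.

## 6 Conclusion

We have shown that a large number of devices suffices for the accuracy of the mean-field AoI formulas of [2], whatever the number of channels, the load, and the common waiting rate. Up to a relative error $C/N$, the entire discrepancy is due to the throughput. Its worst case has order $N^{-1/2}$, with explicit leading constants. The analysis assumes identical devices and exponential durations. It does not cover unilateral deviations from the common rate, and we have not evaluated the absolute constant $C$.

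## Appendix A: Proof of Lemma 2

Write $i=I-n_I$, $u=W-n_W$, and $v=S-n_S$, so that $i+u+v=0$. The case $j=0$ follows from (9).

We next bound $\|i\|_3$ and $\|v\|_3$. If $n_S\ge N/2$, the density $S/n_S$ of $\mathbb E_3$ is at most 2, and the case $j=0$ applies. Otherwise $\sigma^2>N/2$, and (9) gives
$$\mathbb E_3[v^2]\le\frac{N\,\mathrm{Var}\,S}{n_S}\le N,\qquad\mathbb E_1[i^2]\le\frac{N\,\mathrm{Var}\,I}{n_I}\le N.$$
By (6), in both cases $\|i\|_1$, $\|i\|_3$, $\|v\|_2$, and $\|v\|_3$ are at most $C\sigma$.

Let $t=\|v\|_1$. Then $\|u\|_1\le t+C\sigma$. By (6), $\|u\|_2\le t+C\sigma$, and hence $\|i\|_2\le t+C\sigma$. Applying (5) to $iv^2$ gives
$$t^2=\mathbb E_2[i(2v+1)]+\mathbb E_3[(v-1)^2-i(2v-1)]\le C\sigma(t+\sigma).$$
So $t\le C\sigma$, which proves the first assertion.

For the second, let $x=q/n_I$. By (7) and (9), $0\le\mathbb E_2[W]-n_W\le x+1$, so we may assume that $x>1$. Then (7) gives $\mathbb E_2[I]\le n_I+1-x<n_I$. This means that $\mathbb E[IWF]<n_I\mathbb E[WF]$. Since $p\le n_W$, we obtain
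$$\mathbb E_1[WF]<\mathbb E[WF]\le n_Wn_F+n_W.$$
On the other hand, $\mathbb E_1[F]=n_F+x$ and $\mathbb E_1[W]=\mathbb E_2[W]-1\ge n_W$. The first assertion bounds the covariance of $W$ and $F$ under $\mathbb E_1$, so
$$\mathbb E_1[WF]\ge n_W(n_F+x)-C\sigma^2.$$
Comparing the two bounds gives $n_Wx\le C\sigma^2$. ∎

## Appendix B: Proof of Lemma 4

Let $Y$ be the size of the class. For a given sojourn, let $\tau$ be its duration and $H$ the number of later entries into the class during it. Each sojourn has one entry and one exit, so its attributes have the same law under $\mathbb E_j$ and $\mathbb E_{j'}$.

*Step 1: Comparing $H$ with $R\tau$.* Let $\Theta_\tau$ be the increment of $\Theta$ from just after the entry to just after the exit. The exit is a stopping time, and the jumps of $\Theta$ lie in $[0,1]$. Optional stopping and Little's law give
$$\mathbb E_j[(\Theta_\tau-R\tau)^2]=\mathbb E_j\Big[\sum(\Theta^+-\Theta)^2\Big]\le\mathbb E_j[\Theta_\tau]=R\,\mathbb E_j[\tau]=n.$$
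The processes $A_1-A_2-W$ and $A_2-A_3-S$ are constant. Hence $H-\Theta_\tau$ is the increment over the sojourn of $W-G$, $-G$, or $-S-G$, for $j=1,2,3$ respectively. Applying Lemmas 2 and 3 at both endpoints yields
$$\|H-R\tau\|_{j'}\le C\sigma+\sqrt n. \tag{18}$$

*Step 2: Virtual marks.* Let $\Phi_t$ be the flow of (10). Put $\Phi=\Phi_{1/R}$, an affine map of slope $\alpha=e^{-\nu/R}\le1$. Give each entrant a virtual mark equal to $\xi_{\rm in}$, and apply $\Phi$ to it at every later entry. At the exit, the virtual mark is $\Phi_{H/R}(\xi_{\rm in})$, while $\xi_{\rm out}=\Phi_\tau(\xi_{\rm in})$. The two differ by at most $|\tau-H/R|$.

Let $m_{\rm in}=\mathbb E_j[\xi_{\rm in}]$, and choose $c$ such that
$$c=m_{\rm in}+nd,\qquad d=\Phi(c)-c.$$
If $\nu=0$, then $d=1/R$. If $\nu>0$, there is a solution $c\in[m_{\rm in},1/\nu]$. In both cases $0\le d\le1/R$.

Let $c+U$ be the conditional mean, given $\mathcal G$, of the average virtual mark in the class, with $U=0$ if the class is empty. At an entry,
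$$(Y+1)U^+=\alpha YU+\zeta,\qquad\zeta=(Y-n)d+\mathbb E_j[\xi_{\rm in}\mid\mathcal G]-m_{\rm in}.$$
By the Cauchy–Schwarz inequality, $(Y+1)(U^+)^2\le YU^2+\zeta^2$.

At an exit, the departing device is uniform in the class. Its virtual mark thus has conditional mean $c+U$, and $YU^2$ decreases by exactly $U^2$. At all other times $YU^2$ is constant. Therefore (5) and Lemma 2 give
$$\|U\|_{j'}\le\|\zeta\|_j\le\rho_j(\xi_{\rm in})+C\sigma/R.$$
Finally, conditional expectation is an $L^2$ contraction, so
$$\rho_{j'}(\xi_{\rm out})\le\big\|\mathbb E_{j'}[\xi_{\rm out}\mid\mathcal G]-c\big\|_{j'}\le\|U\|_{j'}+\|\tau-H/R\|_{j'}.$$
The result follows from (18). ∎

## Appendix C: Proof of Lemma 5

Let $\theta=\nu m\in[0,1]$. Between transitions, $\dot\Xi=(1-\theta)W-\nu\Xi$. Apply (5) to $G\Xi$, writing its jump as $(G^+-G)\Xi+G^+(\Xi^+-\Xi)$. Since $LG=R-J$, we get
$$\begin{aligned}R\,\mathbb E[\Xi]={}&R\,\mathbb E_2[\Xi]+R\,\mathbb E_2[G^+(\xi-m)]-(1-\theta)\mathbb E[GW]\\&-R\,\mathbb E_1[G^+(\xi-m)]+\nu\,\mathbb E[G\Xi].\end{aligned} \tag{19}$$
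We bound the five terms in turn.

*The first three terms.* The accessing device is uniform among the waiting devices, and $\mathbb E_2[\xi-m]=0$. Hence
$$\mathbb E_2[\Xi]=\mathbb E_2[W(\xi-m)]=\mathbb E_2[(W-n_W)(\xi-m)].$$
Both $W$ and $G^+$ are $\mathcal G$-measurable. By Lemmas 2 and 3, the first two terms are at most $C\sigma R\rho_2(\xi)$ in absolute value. For the third, $|\mathbb E[GW]|=|\mathrm{Cov}(G,W)|\le C\sigma^2$.

*The fourth term.* Marks grow at a speed in $[0,1]$, so $0\le m-\mathbb E_1[\xi]\le b$. Thus
$$R\,|\mathbb E_1[G^+(\xi-m)]|\le C\sigma R\rho_1(\xi)+n_W|\mathbb E_1[G^+]|.$$
Applying (5) to $G^2$ gives $2\mathbb E_2[G]=\sum_j\mathbb E_j[(G^+-G)^2]\in[0,3]$, so $|\mathbb E_2[G^+]|\le3$. Applying (5) to $GW$ gives
$$\mathbb E_1[G^+]=\mathbb E_2[G^+]+\mathbb E_2[W]-n_W.$$
By the second assertion of Lemma 2, $n_W|\mathbb E_1[G^+]|\le C\sigma^2$.

*The fifth term.* This vanishes unless $\nu=\lambda$. In that case let $V=\lambda\Xi$. It jumps by $-\theta$ at an activation and by $-\lambda(\xi-m)\in[-1,1]$ at an access. Applying (5) to $(V-\mathbb E[V])^2/2$, and bounding the contribution of the squared jumps by $R$, gives
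$$\lambda\,\mathrm{Var}\,V+\mathbb E\big[\kappa FV(V-\mathbb E[V])\big]\le\lambda\,\mathrm{Cov}\big(V,(1-\theta)W-\theta I\big)+R.$$
Now $\mathbb E[\kappa FV]=\lambda R\,\mathbb E_2[\xi-m]=0$, so the second term on the left equals $\mathbb E[\kappa FV^2]\ge0$. Hence $\mathrm{Var}\,V\le C\sigma\sqrt{\mathrm{Var}\,V}+n_I$, which gives $\mathrm{Var}\,V\le C\sigma^2$. The fifth term equals $\mathrm{Cov}(G,V)$, so its absolute value is at most $C\sigma^2$. ∎

## Appendix D: Proof of Theorem 3

Let $\epsilon=N^{-1/2}$. By the proof of Theorem 2, all limit points of $\sqrt N\delta$ lie in $[0,1]$. In Steps 1–4, we consider any sequence of parameters with $M/N\to\beta$ and $\sqrt N\delta\to\ell>0$, and show that $\beta<1$ and $\ell\le K(\beta)$. Implied constants may depend on the sequence.

*Step 1: The system is critically loaded.* From (15) and $-p\le n_S$,
$$W^*\le n_W=O(\sqrt N),\qquad F^*=O(\epsilon n_S),\qquad n_F=F^*+\delta n_S=O(\epsilon n_S). \tag{20}$$
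Thus $M\sim n_S$. It follows that $n_S/N\to\beta\le1$, $n_I/N\to1-\beta$, and $b/D\to0$.

Also, $-p=q-\mathrm{Var}\,S\le\sqrt{n_I\mathrm{Var}\,S}-\mathrm{Var}\,S\le n_I/4$. Combining this with (15) and $n_W\ge\delta(N-n_W)$ gives $\ell^2\beta\le(1-\beta)/4$. So $\beta<1$. In particular, $\lambda N=O(R)$ and $\mu M\sim R\sim R^*$.

*Step 2: A limiting identity.* Define
$$x=\epsilon(I-I^*),\qquad Z=\epsilon(\mu S-R^*)/\lambda.$$
Then $\mathrm{Var}\,x\le1$ and $\mathbb E[x]=-\epsilon\delta n_I\to-\ell(1-\beta)$. Along a subsequence, the law of $x$ converges to a law $P$ with mean $-\ell(1-\beta)$.

For $f\in C_c^1(\mathbb R)$, (6) gives $\mathbb E[\mu Sf(x)]=\mathbb E[\lambda If(x-\epsilon)]$. Therefore
$$\mathbb E[Zf(x)]=\mathbb E[xf(x-\epsilon)]+\epsilon I^*\,\mathbb E[f(x-\epsilon)-f(x)]\to\int\big(xf-(1-\beta)f'\big)\,dP. \tag{21}$$

*Step 3: A lower bound on (21) for $f\ge0$.* We distinguish two cases.

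**Case $\beta=0$.** Let $f$ be supported in $(-\infty,-x_0]$, where $x_0>0$. Whenever $f(x)>0$, we have $W\ge W^*+x_0\sqrt N-F^*$. By (20), $F^*=o(\sqrt N)$. So, for large $N$, on this event $W\ge W^*$ and $J\ge R^*F/F^*$.

Applying (5) to $Ff(x)$, and using (6) and (20), gives
$$\begin{aligned}\mathbb E[Jf(x)]&=\mathbb E[\mu Sf(x+\epsilon)]+O\big(\epsilon(\mu M+\lambda N)n_F\big)\\&=\mathbb E[\lambda If(x)]+o(R)=R^*\big(\mathbb E[f(x)]+o(1)\big).\end{aligned}$$
Hence $\mathbb E[(F^*-F)f(x)]\ge-o(F^*)$. Now $Z=\epsilon\mu(F^*-F)/\lambda$ and $\epsilon\mu F^*/\lambda=\epsilon n_IF^*/n_S=O(1)$. Thus the limit in (21) is nonnegative.

**Case $0<\beta<1$.** Let $y=S-S^*+(I-I^*)_+$, where the subscripts $\pm$ denote positive and negative parts. If $y<0$, then $F\ge F^*$ and $W\ge W^*+y_-$, so
$$J\ge R^*(1+y_-/W^*).$$
By convexity of the positive part,
$$Ly\ge J-\mu S+\mathbf 1\{I>I^*\}(\mu S-\lambda I)\ge J-R^*-|\mu S-R^*|-|\lambda I-R^*|.$$
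The jumps of $y$ are at most one in absolute value. Applying (5) to $y_-^2$ therefore gives $2\mathbb E[y_-Ly]\le3R$. It follows that
$$\frac{R^*}{W^*}\,\mathbb E[y_-^2]\le\frac{3R}2+\|y_-\|_0\big(\mu\|S-S^*\|_0+\lambda\|I-I^*\|_0\big)=O(R).$$
The last estimate holds because $y_-\le|S-S^*|$, the norms are $O(\sqrt N)$ by (9), and $\lambda,\mu=O(R/N)$.

Thus $\mathbb E[y_-^2]=O(\sqrt N)$, and $\epsilon\,\mathbb E[y_-]\to0$. Since $Z\ge-(\mu/\lambda)(x_++\epsilon y_-)$ and $\mu/\lambda\to(1-\beta)/\beta$, the limit in (21) is at least $-\frac{1-\beta}\beta\int x_+f\,dP$.

*Step 4: The extremal law.* Define
$$\varphi(x)=\begin{cases}\exp\big(-x^2/(2(1-\beta))\big),&x\le0,\\\exp\big(-x^2/(2\beta(1-\beta))\big),&x>0,\end{cases}$$
on $\Omega=\mathbb R$ if $\beta>0$, and only on $\Omega=(-\infty,0)$ if $\beta=0$. Steps 2 and 3 state that
$$\int\frac{(f\varphi)'}{\varphi}\,dP\le0\qquad\text{for all nonnegative }f\in C_c^1(\Omega).$$
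Since $\varphi$ is positive and $C^1$, the measure $P/\varphi$ has a nonnegative distributional derivative on $\Omega$. Hence $P$ has a density $h\varphi$ on $\Omega$, with $h$ nondecreasing.

Reweighting a law by a nondecreasing function cannot lower its mean. So, if $P(\Omega)>0$, the mean of $P$ conditioned on $\Omega$ is at least
$$\frac{\int_\Omega x\varphi\,dx}{\int_\Omega\varphi\,dx}=-\sqrt{\frac{2(1-\beta)}\pi}\,(1-\sqrt\beta)=-(1-\beta)K(\beta).$$
Any mass outside $\Omega$ lies in $[0,\infty)$, so the same lower bound holds for the mean of $P$. That mean is $-\ell(1-\beta)$. Therefore $\ell\le K(\beta)$.

*Step 5: Attainment.* Let $\beta<1$, $n=N-M$, and $\lambda/\mu=M/n$. Then $N/(a+s)=\mu M$, and (4) shows that $R^*\to\mu M$ as $w\to\infty$. Choose $w$ so that $R^*\ge(1-1/N)\mu M$.

Level crossing and $S\le\min\{M,N-I\}$ give
$$M(i+1)\Pr[I=i+1]\le n\min\{M,N-i\}\Pr[I=i].$$
Let $\omega$ be the probability vector on $\{0,\dots,N\}$ that satisfies these relations with equality. Then $\Pr[I=i]/\omega_i$ is nonincreasing, so $n_I\le\sum_ii\,\omega_i$. Summing the recursion separately over $i<n$ and $i\ge n$ gives
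$$\sum_{i\le n}(n-i)\omega_i=n\omega_n,\qquad\sum_{i>n}(i-n)\omega_i=\frac{nM}N\omega_n.$$
Consequently,
$$R=\lambda n_I\le\mu M\big(1-(1-M/N)\omega_n\big). \tag{22}$$

The weights $\omega_i$ are proportional to those of a Poisson$(n)$ variable $\Pi$ for $i\le n$, and to those of a binomial$(N,n/N)$ variable $B$ for $i\ge n$. By Stirling's formula and the central limit theorem,
$$\frac1{\omega_n}=\frac{\Pr[\Pi\le n]}{\Pr[\Pi=n]}+\frac{\Pr[B>n]}{\Pr[B=n]}=\sqrt{\frac{\pi n}2}\,(1+\sqrt\beta)+o(\sqrt N).$$
This includes $\beta=0$, because the second fraction is $O(\sqrt M)$. From (22), $\liminf\sqrt N\delta\ge K(\beta)$. By Step 4, $\sqrt N\delta\to K(\beta)$.

*Step 6: From throughput to AoI.* By Theorem 1, (12), and the mean value theorem,
$$\frac{\bar\Delta}{g(b^*)}-1=\delta\,\frac{(a+b^*+s)\,g'(\hat b)}{g(b^*)}+O(1/N)$$
for some $\hat b$ between $b^*$ and $b$. By (3), the factor multiplying $\delta$ lies in $[0,3]$.

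If $\sqrt N\delta\to0$, the error is $o(N^{-1/2})$. If $\sqrt N\delta\to\ell>0$, Step 1 gives $(a,b^*,b,s)/D\to(1-\beta,0,0,\beta)$ with $\beta<1$, so the factor converges to $c_g(\beta)$. Steps 4 and 5 now prove (16).

Finally, $K(\beta)\le\sqrt{2/\pi}/(1+\sqrt\beta)$. For the two average metrics $c_g(\beta)\le1+\beta$, and for the two peak metrics $c_g(\beta)\le2$. So $c_g(\beta)K(\beta)$ is largest at $\beta=0$, which is realized by $M=1$. Every sequence of ratios $M/N$ has a subsequence converging in $[0,\infty]$, and (17) follows. ∎

## References

[1] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[2] B. Zhou and W. Saad, "Age of information in ultra-dense IoT systems: Performance and mean-field game analysis," arXiv:2006.15756.

[3] B. Zhou and W. Saad, "Performance analysis of age of information in ultra-dense Internet of Things (IoT) systems with noisy channels," arXiv:2012.05109.

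[4] A. Maatouk, M. Assaad, and A. Ephremides, "On the age of information in a CSMA environment," *IEEE/ACM Trans. Netw.*, 2020.

[5] S. Fan and I-H. Hou, "Second-order analysis of CSMA protocols for age-of-information minimization," arXiv:2410.21473.

[6] Y. Chen, S. Fan, Z. Zhao, I-H. Hou, and I. Kadota, "Analysis and optimization of age of information in large-scale random access networks," arXiv:2610.27612.

[7] L. Ying, "On the approximation error of mean-field models," in *Proc. ACM SIGMETRICS*, 2016.

[8] N. Gast, "Expected values estimated via mean-field approximation are 1/N-accurate," *Proc. ACM Meas. Anal. Comput. Syst.*, 2017.

[9] C. Bordenave, D. McDonald, and A. Proutière, "A particle system in interaction with a rapidly varying environment: Mean field limits and applications," arXiv:math/0701363.

[10] S. Allmeier and N. Gast, "Bias and refinement of multiscale mean field models," arXiv:2211.11382.

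[11] I. Gurvich, J. Huang, and A. Mandelbaum, "Excursion-based universal approximations for the Erlang-A queue in steady-state," *Math. Oper. Res.*, 2014.

[12] A. Braverman, J. G. Dai, and J. Feng, "Stein's method for steady-state diffusion approximations: An introduction through the Erlang-A and Erlang-C models," arXiv:1512.09364.

[13] G. I. Falin and J. R. Artalejo, "A finite source retrial queue," *Eur. J. Oper. Res.*, 1998.

[14] E. Sudyko, A. A. Nazarov, and J. Sztrik, "Asymptotic waiting time analysis of a finite-source M/M/1 retrial queueing system," *Probab. Eng. Inf. Sci.*, vol. 33, no. 3, 2019.

[15] F. de Véricourt and O. B. Jennings, "Dimensioning large-scale membership services," *Oper. Res.*, 2008.

[16] M. Miyazawa, "Rate conservation laws: A survey," *Queueing Syst.*, 1994.
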